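\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cU{\mathcal{U}}

\begin{document}
\title{Universality of risk sensitive controls for uniformly mixing nonhomogeneous Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled nonhomogeneous Markov processes with bounded vector rewards are studied under Feller, uniform Dobrushin and uniform ratio conditions. It is shown that the whole reward path of any strategy can be reproduced by switching, with short pauses, among the optimal controls of long run risk sensitive problems. The error up to time $n$ is $O(n^{4/5}\ln n)$ outside an event of probability $\exp(-n^\kappa)$, for any prescribed $\kappa$. The same holds for the strategies of any other such model whose risk sensitive Bellman constants are not larger. A scalar reward path can be dominated with error $O(n^{2/3}(\ln n)^{1/3})$, and the exceptional event disappears when the transition laws have finite supports and masses which are not too small. An example shows that the exponent $2/3$ cannot be lowered for $\kappa>3$.
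\end{abstract}

\section{Introduction}

Consider a controlled Markov process $(X_n)$ on a Polish space $E$, with a compact metric action space $U$, transition kernels $P_n^a(x,\cdot)$ and continuous rewards $c_n:E\times U\to[0,1]^d$. A strategy chooses the action $a_n$ using the past and auxiliary randomization. Its reward path is
\[
S_n=\sum_{i=0}^{n-1}c_i(X_i,a_i),\qquad n=0,1,\ldots
\]
We work under the assumptions of Stettner \cite{St25}, taken uniformly in time. There are $\Delta<1$ and $K\geq2$ such that for all $n,x,x',a,a'$ and Borel sets $B$:
\begin{enumerate}
\item[(A1)] $(x,a)\mapsto\int f(y)P_n^a(x,dy)$ is continuous for bounded continuous $f$,
\item[(A2)] $P_n^a(x,B)-P_n^{a'}(x',B)\leq\Delta$,
\item[(A3)] $P_n^a(x,B)\leq KP_n^a(x',B)$.
\end{enumerate}
For a bounded random variable $Y$ put $\cE_\gamma(Y)=\gamma^{-1}\ln\E e^{\gamma Y}$. For $\gamma=0,-\infty,\infty$ this means the expectation, the essential infimum and the essential supremum. The function $\gamma\mapsto\cE_\gamma(Y)$ is continuous and nondecreasing.

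Each unit vector $v\in\R^d$ and risk factor $\gamma\in\R$ define a long run risk sensitive functional $\liminf_n n^{-1}\cE_\gamma(\langle v,S_n\rangle)$. Its Bellman equation is
\begin{equation}\label{bel}
w_n(x)=\max_{a\in U}\Big\{\langle v,c_n(x,a)\rangle-\lambda_n(v,\gamma)+\frac1\gamma\ln\int_Ee^{\gamma w_{n+1}(y)}P_n^a(x,dy)\Big\},
\end{equation}
with the usual additive form for $\gamma=0$. By \cite{St25} this equation has a solution, and Borel selectors $u^{v,\gamma}=(u_n^{v,\gamma})$ of the maximum form an optimal Markov control. We write
\[
\Lambda_{m,n}(v,\gamma)=\sum_{i=m}^{n-1}\lambda_i(v,\gamma).
\]

Exponential utility is used because it leads to \eqref{bel}. A decision maker may care instead about another utility, a shortfall probability, a drawdown, or several rewards at once. We ask how much of the control problem is contained in the constants $\lambda_n(v,\gamma)$ and the controls $u^{v,\gamma}$. It turns out that, up to a sublinear error, they determine all attainable laws of the reward path.

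A process $(T_n)$ with $T_0=0$ and increments in $[0,1]^d$ will be called a \emph{benchmark} if there is a constant $M\geq0$ such that
\begin{equation}\label{bench}
\cE_\gamma\big(\langle v,T_n-T_m\rangle\,\big|\,T_1,\ldots,T_m\big)\leq\Lambda_{m,n}(v,\gamma)+M\quad\text{a.s.}
\end{equation}
for all $m<n$, $v$ and $\gamma$. By Lemma \ref{unif} below, the reward path of every strategy is a benchmark. So is the reward path of every strategy in another model satisfying (A1)--(A3), on any state and action spaces, whose constants $\lambda_n(v,\gamma)$ are not larger.

A \emph{switching strategy} cuts time into deterministic blocks. At the beginning of each block it chooses $(v,\gamma)$, at random and depending on the past, and it uses $u^{v,\gamma}$ in that block. In a switching strategy \emph{with pauses}, a block starting at time $n$ begins with $O(\ln(n+2))$ steps in which a fixed action $\bar a$ is used. A \emph{coupling} is a joint realization of the controlled process and of a process with the law of $T$. The latter need not be adapted.

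\begin{theorem}\label{main1}
Assume (A1)--(A3). For every benchmark $T$, initial state and $\kappa\geq1$ there are a switching strategy with pauses and a coupling such that
\begin{equation}\label{rep}
\PP\Big(\max_{k\leq n}|S_k-T_k|>Cn^{4/5}\ln n\Big)\leq e^{-n^\kappa}\qquad\text{for all }n\geq2.
\end{equation}
The constant $C$ depends only on $d,K,M,\kappa$.
\end{theorem}

The exceptional probability in \eqref{rep} is far smaller than the probability of a large deviation. Thus one strategy copies both the typical and the rare behaviour of $T$, at all horizons.

If the reward is scalar and larger rewards are preferred, it suffices to stay above $T$. The error is then smaller. The exceptional event can be removed under the following condition, which holds for some $\kappa$ in every finite homogeneous or periodic model:
\begin{enumerate}
\item[(P$_\kappa$)] each $P_n^a(x,\cdot)$ is carried by finitely many points, each of mass at least $\exp(-(n+2)^\kappa)$.
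\end{enumerate}

\begin{theorem}\label{main2}
Assume (A1)--(A3) and $d=1$, and let $T$ be as above, with \eqref{bench} required only for $v=1$. For every initial state and $\kappa\geq1$ there are a switching strategy using only the controls $u^{1,\gamma}$ and a coupling such that
\begin{equation}\label{dom}
\PP\Big(\max_{k\leq n}(T_k-S_k)>Cn^{2/3}(\ln n)^{1/3}\Big)\leq e^{-n^\kappa}\qquad\text{for all }n\geq2.
\end{equation}
The constant $C$ depends only on $K,M,\kappa$. Under (P$_\kappa$) the probability in \eqref{dom} can be made equal to zero.
\end{theorem}

\begin{theorem}\label{main3}
There are a model with $d=1$ satisfying (A1)--(A3) and (P$_7$), and a benchmark with independent increments, such that for every strategy and every coupling
\[
\PP\big(T_n-S_n>n^{2/3}/50\big)\geq e^{-10n^3}\qquad\text{for infinitely many }n.
\]
\end{theorem}

The closest earlier results concern sums of i.i.d.\ variables. Aubrun and Nechita \cite{AN} proved that strict inequalities between all the values $\cE_\gamma$ imply stochastic dominance of the $n$th sums for large $n$. Dominance can also be obtained by adding a suitable independent variable, called a catalyst. See Mu, Pomatto, Strack and Tamuz \cite{MPST}, and Fritz \cite{Fr}, who treats vectors. These results compare the laws at a single time and involve no control.

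In control theory, particular criteria have been reduced to the risk sensitive one: certainty equivalents in \cite{CH,St23}, and outperformance and shortfall probabilities in \cite{Ph,HNS}. In \cite{MBGV} the family of risk sensitive optimal policies serves as a computational proxy for quantile criteria. Theorems \ref{main1} and \ref{main2} refer to no particular criterion. They concern whole paths, need no strict inequalities, and do not require the averages of $\lambda_n$ to converge.

Several ideas in the proofs are borrowed. The lag variable of Theorem \ref{tech1} is a catalyst in the above sense, which here also selects the control. Lemma \ref{transport} combines the Lyapunov argument of \cite{BBCG} with a Hamilton--Jacobi interpolation as in \cite{BGL}. Theorem \ref{tech2} uses a discrete doubling of variables, in the spirit of \cite{CL,CI}. The adversary in the proof of Theorem \ref{main3} is adapted from Chen, Yu, Lawrence and Karbasi \cite{CYLK}.

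Section 2 contains two technical theorems in which a block of time is treated as one stage. They are applied in Section 3 to prove Theorems \ref{main1} and \ref{main2}. Theorem \ref{main3} is proved in Section 4, and Section 5 gives consequences for other functionals. Throughout, $C$ denotes constants which may change from line to line.

\section{Main technical theorems}

We first show that two densities with a small logarithmic ratio can be coupled at a uniformly small distance.

\begin{lemma}\label{transport}
Let $\phi(z)=\cosh|z|$ on $\R^d$. Let $\rho_i=\exp(-\Phi_i+\beta_i)$, $i=0,1$, be probability densities, where $\Phi_i$ is locally Lipschitz, $|\nabla\Phi_i-\nabla\phi|\leq\phi/4$ a.e., and $|\beta_i|\leq1$. If $|\ln(\rho_1/\rho_0)|\leq\varepsilon\phi$, then $\rho_0$ and $\rho_1$ have a coupling under which the distance is a.s.\ at most $C_d\varepsilon$, where $C_d$ depends only on $d$.
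\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $\rho_t$ be the probability density proportional to $\rho_0^{1-t}\rho_1^t$. It has the form $\exp(-\Phi_t+\beta_t)$ with the same bounds. The gradient bound gives doubly exponential decay, uniformly in $t$, which justifies the calculations below.

Let $V(z)=z/\sqrt{1+|z|^2}$. There is a ball $B$, depending only on $d$, such that
\[
\langle V,\nabla\Phi_t\rangle-\operatorname{div}V\geq|V|\sinh|z|-\phi/4-d\geq\phi/2-C1_B .
\]
For bounded Lipschitz $g\geq0$, integration by parts therefore gives
\[
\int g\phi\,e^{-\Phi_t}\leq2\int|\nabla g|e^{-\Phi_t}+C\int_Bge^{-\Phi_t}.
\]
Taking $g=1$ we get $\int\phi\rho_t\leq C$. Now take $g=|f-f_B|$, where $f$ is bounded and Lipschitz and $f_B$ is its Lebesgue average over $B$. The oscillation of $\Phi_t$ on $B$ is at most $C$, so the $L^1$ Poincar\'e inequality on $B$ yields
\[
\int|f-f_B|\phi\rho_t\leq C\int|\nabla f|\rho_t .
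\]
With $\ell=\ln(\rho_1/\rho_0)$ we have $\partial_t\rho_t=(\ell-\int\ell\rho_t)\rho_t$. Hence $|\partial_t\rho_t|\leq C\varepsilon\phi\rho_t$ and $\int\partial_t\rho_t=0$. It follows that
\begin{equation}\label{flux}
\Big|\int f\,\partial_t\rho_t\Big|\leq C_d\varepsilon\int|\nabla f|\rho_t .
\end{equation}

Put $r=C_d\varepsilon$ and $f_t(z)=\max_{|y|\leq rt}f(z+y)$. This function is Lipschitz in $(t,z)$, and $f_{t+s}(z)\geq f_t(z+y)$ for $|y|\leq rs$. Thus $\partial_tf_t\geq r|\nabla f_t|$ a.e., and by \eqref{flux} the function $t\mapsto\int f_t\rho_t$ is nondecreasing. Letting $f$ decrease to the indicator of a closed set $G$, we obtain
\[
\rho_0(G)\leq\rho_1\{z:\operatorname{dist}(z,G)\leq r\}.
\]
By Strassen's theorem \cite{Str}, this inequality for all closed $G$ is equivalent to the existence of a coupling at distance at most $r$.
\end{proof}

For a law $\mu$ on $\R^d$ with bounded support, let $\bar\mu$ be its mean and $h_\mu(p)=\ln\int e^{\langle p,y\rangle}\mu(dy)$. Given $L$, define a radius $R$, a function $\varphi$ and two probability densities by
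\begin{equation}\label{cat}
R=L^4,\qquad\varphi(z)=\cosh(|z|/R),\qquad\pi(z)\propto e^{-\varphi(z)},\qquad\chi(z)\propto e^{-L^3|z|}.
\end{equation}
In the next theorem $Z$ is the lag between the controlled reward and the benchmark, and $p$ labels the control.

\begin{theorem}\label{tech1}
Let $b\geq1$ and $L\geq b+16$. Let $\nu$ be a law and $(\mu_p)_{p\in\R^d}$ a Borel family of laws, all carried by $\{|y|\leq L\}$, such that
\begin{enumerate}
\item[(i)] $|h_{\mu_p}(p)-h_\nu(p)|\leq b|p|$ for $|p|>L^{-2}$,
\item[(ii)] $|\bar\mu_p-\bar\nu|\leq b$ for $|p|\leq L^{-2}$.
\end{enumerate}
Let $Z$ and $\zeta$ be independent with densities $\pi$ and $\chi$, and put $p=\nabla\varphi(Z)+\zeta$. Suppose that the conditional law of $\xi$ given $(Z,p)$ lies between $e^{-1/R}\mu_p$ and $e^{1/R}\mu_p$. Then there is a Markov kernel which produces from $Z+\xi$ a pair $(Z',\eta)$ with law $\pi\otimes\nu$ such that
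\[
|Z+\xi-Z'-\eta|\leq C\quad\text{a.s.},
\]
where $C$ depends only on $d$ and $b$.
\end{theorem}

\begin{proof}
Put
\[
\rho(z)=\int\pi(z-y)\nu(dy),\qquad
\tilde\rho(z)=\iint\pi(z-y)\chi\big(p-\nabla\varphi(z-y)\big)\mu_p(dy)\,dp .
\]
The vector $Z+\xi$ has a density $e^\beta\tilde\rho$ with $|\beta|\leq1/R$. We compare it with $\rho$.

We have $|\nabla\varphi|\leq\varphi/R$ and $\|\nabla^2\varphi\|\leq\varphi/R^2$, and $\varphi(z-y)\leq2\varphi(z)$ for $|y|\leq L$. So the logarithmic gradient in $z$ of each integrand above differs from $-\nabla\varphi(z)$ by at most
\begin{equation}\label{grad}
2(L+L^3)\varphi(z)/R^2\leq\varphi(z)/(4R).
\end{equation}
The same is then true for the mixtures $\rho$ and $\tilde\rho$.

Fix $z$ and put $q=\nabla\varphi(z)$ and $g=\varphi(z)/R$, so that $|q|\leq g$. For $|y|\leq L$,
\[
\pi(z-y)=\pi(z)e^{\langle q,y\rangle+O(g)},\qquad
\chi\big(p-\nabla\varphi(z-y)\big)=\chi(p-q)e^{O(g)},
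\]
where the second estimate uses $L^3\cdot L=R$. Therefore
\begin{equation}\label{ratio}
\frac{\tilde\rho(z)}{\rho(z)}=e^{O(g)}\int\chi(p-q)e^{\delta(p)}dp,\qquad\delta(p)=h_{\mu_p}(q)-h_\nu(q).
\end{equation}
We show that the integral is $e^{O(|q|)}$. All the functions $h_\mu$ here are $L$-Lipschitz, and Hoeffding's lemma gives $0\leq h_\mu(p)-\langle p,\bar\mu\rangle\leq L^2|p|^2/2$. In particular the inequality in (i) holds for all $p$ with $b+1$ in place of $b$.

Suppose that $|q|\geq L^{-2}/2$. We have $|\delta(p)|\leq(b+1)|q|+3L|p-q|$, and
\[
\E e^{\pm3L|\zeta|}=(1\mp3L^{-2})^{-d}=e^{O(|q|)}.
\]
Suppose next that $|q|<L^{-2}/2$. Then $|\delta(p)|\leq2L|q|\leq1$ for all $p$, and $|\delta(p)|\leq(b+1)|q|$ for $|p|\leq L^{-2}$ by (ii). Since $\E|\zeta|=d/L^3$, we have $\PP(|q+\zeta|>L^{-2})\leq2d/L$. Hence $\int\chi(p-q)|\delta(p)|dp\leq C|q|$. In both cases the integral in \eqref{ratio} is $e^{O(|q|)}$.

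Thus $|\ln(e^\beta\tilde\rho/\rho)|\leq C\varphi/R$. By this and \eqref{grad}, Lemma \ref{transport} applies after scaling space by $1/R$, with $\varepsilon=C/R$. It gives a kernel which moves $Z+\xi$ by at most $C$ to a vector with density $\rho$. This is the density of $Z'+\eta$ under $\pi\otimes\nu$, so it remains to draw $(Z',\eta)$ from its conditional law given the sum.
\end{proof}

The second theorem is scalar. Functions of several variables are called increasing or decreasing in the weak coordinatewise sense.

\begin{theorem}\label{tech2}
Let $L\geq2$ be an integer and $\Gamma\geq2$. Let $k_1,\ldots,k_N:[-\infty,\infty]\to[0,L]$ be nondecreasing functions, constant on each of the intervals $[-\infty,-\Gamma]$, $[-L^{-2},L^{-2}]$ and $[\Gamma,\infty]$. Consider a Markov decision model with $N$ stages, a Borel state space, finite action sets and random rewards $\xi_j\in\{0,\ldots,L\}$. Assume that for every $j$ and $\gamma\in[-\infty,\infty]$ there is an action for which, in every state,
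\begin{equation}\label{margin}
\cE_\gamma(\xi_j)\geq k_j(\gamma)+1 .
\end{equation}
Call a sequence $\eta_j\in\{0,\ldots,L\}$ admissible if $\cE_\gamma(\eta_j|\eta_1,\ldots,\eta_{j-1})\leq k_j(\gamma)$ for all $j$ and $\gamma$. Put
\[
D=2L^2\ln(20\Gamma L^3)+12L^2+2L,\qquad\hat S_j=D+\sum_{i\leq j}\xi_i,\qquad\hat T_j=\sum_{i\leq j}\eta_i .
\]
Then for every increasing $F:\R^{N+1}\to\R$ there is a strategy such that $\E F(\hat S_0,\ldots,\hat S_N)\geq\E F(\hat T_0,\ldots,\hat T_N)$ for all initial states and all admissible sequences.
\end{theorem}

\begin{proof}
We compare losses and gains separately, each up to a constant factor, and then combine the two comparisons. Let $\cK_j$ be the set of laws on $\{0,\ldots,L\}$ with $\cE_\gamma\leq k_j(\gamma)$ for all $\gamma$. For a path $s=(s_0,\ldots,s_j)$ write $s\oplus y=(s_0,\ldots,s_j,s_j+y)$. The action in \eqref{margin} is called the $\gamma$-action.

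\emph{Step 1. Elementary bounds.} Let $\psi(t)=20\Gamma L^3e^{-t/L^2}$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\begin{equation}\label{psi1}
\psi(t+z)\leq\psi(t)-L^{-2}\psi(t)(z-1)\qquad\text{for }|z|\leq L.
\end{equation}
Moreover
\begin{equation}\label{psi2}
\psi(t)-\psi(t+\tfrac12)\geq2\Gamma L\qquad\text{for }t<L.
\end{equation}
At stage $j$ put $y^+=k_j(\infty)$ and $y^-=k_j(-\infty)+\frac12$. Under the $\Gamma$-action, $e^{\Gamma(\xi_j-y^+-1)}$ has mean at least $1$. This variable is at most $e^{\Gamma L}$, and it is at most $1/2$ when $\xi_j<y^++\frac12$. The same argument applies to $e^{\Gamma(k_j(-\infty)-y)}$ under $\nu\in\cK_j$. We obtain
\begin{equation}\label{ext}
\PP(\xi_j\geq y^++\tfrac12)\geq e^{-2\Gamma L}\ \text{ under the $\Gamma$-action},\qquad\nu(y\leq y^-)\geq e^{-2\Gamma L}\ \text{ for }\nu\in\cK_j .
\end{equation}
Also $y\leq y^+$ a.s.\ under each $\nu\in\cK_j$, and $\xi_j\geq y^-+\frac12$ a.s.\ under the $(-\infty)$-action.

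\emph{Step 2. Losses.} Let $g\geq0$ be decreasing. Let $A_j^-(x,s')$ be the minimal expected value of $g$, given the state $x$ and the path $s'$ after stage $j$. Put $B_N^-=g$ and
\[
B_{j-1}^-(s)=\inf_{\nu\in\cK_j}\sum_y\nu(y)B_j^-(s\oplus y).
\]
The functions $B_j^-$ are decreasing. We claim that
\begin{equation}\label{loss}
A_j^-(x,s')\leq e^{\psi(s_j'-s_j)}B_j^-(s)\qquad\text{for }s'\geq s.
\end{equation}
This is clear for $j=N$. Assume it for $j$, take paths $s'\geq s$ up to stage $j-1$, and put $t=s'_{j-1}-s_{j-1}$.

If $t<L$, the $(-\infty)$-action gives $A_{j-1}^-(x,s')\leq e^{\psi(t+1/2)}B_j^-(s\oplus y^-)$. By \eqref{ext} we have $B_{j-1}^-(s)\geq e^{-2\Gamma L}B_j^-(s\oplus y^-)$, and \eqref{psi2} gives the claim.

If $t\geq L$, put $\gamma=L^{-2}\psi(t)$ and $\theta=\min_ye^{\gamma y}B_j^-(s\oplus y)$, where $y\in\{0,\ldots,L\}$. The induction hypothesis at the minimizing $y$ and \eqref{psi1} give
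\[
A_j^-(x',s'\oplus\xi)\leq\theta e^{\psi(t)-\gamma(\xi-1)}
\]
for all $x'$ and $\xi$. Using the $(-\gamma)$-action we get $A_{j-1}^-(x,s')\leq e^{\psi(t)}\theta e^{-\gamma k_j(-\gamma)}$. On the other hand $B_{j-1}^-(s)\geq\theta e^{-\gamma k_j(-\gamma)}$ by the definition of $\cK_j$. This proves \eqref{loss}.

\emph{Step 3. Gains.} Let $D_0=L^2\ln(20\Gamma L^3)$, so that $\psi(D_0)=1$. Define the paths
\[
m_j=\sum_{i\leq j}k_i(0),\qquad H_j=m_j+6L^2+L,\qquad H_j'=H_j+D_0+L .
\]
Let $f\geq0$ be increasing. Let $A_j^+(x,s')$ be the maximal expected value of $f$ multiplied by the indicator that the path is at least $H'$ at stages $j,\ldots,N$. Define $B_j^+$ like $B_j^-$, with $f$ and supremum in place of $g$ and infimum. The functions $B_j^+$ are increasing. We claim that
\begin{equation}\label{gain}
A_j^+(x,s')\geq e^{-\psi(s_j'-s_j)-\psi(s_j'-H_j')}B_j^+(s)\qquad\text{for }s'\geq s,\ s_j'\geq H_j'.
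\end{equation}
Again this is clear for $j=N$. In the induction step put $t_1=s'_{j-1}-s_{j-1}$ and $t_2=s'_{j-1}-H'_{j-1}$.

If $\min(t_1,t_2)<L$, use the $\Gamma$-action and compare with $s\oplus y^+$. Since $y^+\geq k_j(0)$, both gaps grow by at least $\frac12$ with probability at least $e^{-2\Gamma L}$. As $B_j^+(s\oplus y^+)\geq B_{j-1}^+(s)$, the claim follows from \eqref{psi2}.

Otherwise put $\gamma_i=L^{-2}\psi(t_i)$, $\gamma=\gamma_1+\gamma_2$ and $\theta=\max_ye^{-\gamma_1y}B_j^+(s\oplus y)$. By the induction hypothesis and \eqref{psi1},
\[
A_j^+(x',s'\oplus\xi)\geq\theta\exp\big(-\psi(t_1)-\psi(t_2)+\gamma(\xi-1)-\gamma_2k_j(0)\big).
\]
Under the $\gamma$-action,
\[
\E e^{\gamma(\xi_j-1)}\geq e^{\gamma k_j(\gamma)}\geq e^{\gamma_1k_j(\gamma_1)+\gamma_2k_j(0)}.
\]
Since $B_{j-1}^+(s)\leq\theta e^{\gamma_1k_j(\gamma_1)}$, we obtain \eqref{gain}.

\emph{Step 4. Combination.} Subtracting a constant, assume $F(H)=0$, and take $f=F^+$ and $g=F^-$. Then $f$ vanishes on paths below $H$, and $g$ vanishes on paths above $H$. Put
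\[
\alpha=\max_{0\leq j\leq N}B_j^+(H_0,\ldots,H_j),\qquad\beta=\max_{0\leq j\leq N}B_j^-(H_0,\ldots,H_j).
\]
For an admissible sequence, $\exp((\hat T_j-m_j)/L^2)$ is a supermartingale. So the first stage $\tau$ with $\hat T_\tau>m_\tau+6L^2$ exists with probability at most $e^{-6}$. Up to and including $\tau$ the path $\hat T$ lies below $H$. Hence $\E f(\hat T)\leq e^{-6}\alpha$. Conditioning at the stage which attains $\beta$ gives $\E g(\hat T)\geq(1-e^{-6})\beta$. Therefore
\begin{equation}\label{upper}
\E F(\hat T)\leq e^{-6}\alpha-(1-e^{-6})\beta .
\end{equation}

Call the $(-L^{-2})$-action cautious. While it is used, $\exp((m_j+D-\hat S_j)/L^2)$ is a supermartingale. So with probability at least $1-e^{-6}$ we have, throughout this time,
\[
\hat S_j\geq m_j+D-6L^2=H_j'+D_0 .
\]
Let $\sigma$ be the first stage with $\hat S_\sigma<H_\sigma'$. From $\sigma$ on we always minimize the expected value of $g$. Rewards are nonnegative, so $\hat S_\sigma\geq H'_{\sigma-1}\geq H_\sigma+D_0$. By \eqref{loss}, $\E g(\hat S)\leq e\beta\,\PP(\sigma\leq N)$.

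The first strategy is cautious until $\sigma$. It gives $\E F(\hat S)\geq-e^{-5}\beta$. The second is cautious up to the stage which attains $\alpha$ and then follows the maximizing actions for $A^+$, in both phases only until $\sigma$. By \eqref{gain} it gives $\E F(\hat S)\geq(1-e^{-6})e^{-2}\alpha-e\beta$. Their mixture with weights $3/4$ and $1/4$ gives at least $0.03\alpha-0.7\beta$, which is not less than the right side of \eqref{upper}.
\end{proof}

\section{Applications}

We need bounds for \eqref{bel} which are uniform in $\gamma$. We write $\|w\|_{sp}=\sup w-\inf w$.

\begin{lemma}\label{unif}
Assume (A1)--(A3) and put $M_0=2K\sqrt d\,(1+\ln K)$. For all $v$ and $\gamma$, equation \eqref{bel} has a solution with $\|w_n\|_{sp}\leq M_0$. Conditionally on the history up to time $m$,
\begin{align}
\cE_\gamma(\langle v,S_n-S_m\rangle)&\leq\Lambda_{m,n}(v,\gamma)+2M_0\quad\text{for every strategy},\label{ver1}\\
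\cE_\gamma(\langle v,S_n-S_m\rangle)&\geq\Lambda_{m,n}(v,\gamma)-2M_0\quad\text{under }u^{v,\gamma}.\label{ver2}
\end{align}
After $j\geq1$ steps with the action $\bar a$, the laws of the state for any two starting points differ by a factor at most $1+K(1-1/K)^{j-1}$.
\end{lemma}

\begin{proof}
By (A3) the Bellman operators take values among the functions with $|\gamma|\|w\|_{sp}\leq t_0=|\gamma|\sqrt d+\ln K$. Tilting a probability measure by $e^{\gamma w}$, for such $w$, multiplies it by at least $e^{-t_0}$. So by (A2) the contraction constants of \cite[Lemmas 5, 7 and 8]{St25}, which are the Dobrushin coefficients of the tilted kernels, are at most $1-(1-\Delta)e^{-t_0}$. By \cite[Theorems 6 and 9]{St25} there is a unique solution which vanishes at a fixed point $\bar x$ and has $W=\sup_n\|w_n\|_{sp}<\infty$.

By (A3), two transition laws with the same action differ on any set by at most $1-1/K$. For $\gamma=0$ this gives $W\leq\sqrt d+(1-1/K)W$, so $W\leq M_0$. For $\gamma\neq0$ and $t=|\gamma|W$ it gives
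\[
t\leq|\gamma|\sqrt d+\ln\big(1+(1-1/K)(e^t-1)\big),
\]
whence $1-e^{-t}\leq K\sqrt d\,|\gamma|$. If $K\sqrt d\,|\gamma|\leq1/2$, then $W\leq2K\sqrt d$. Otherwise $t\leq t_0$ gives $W\leq\sqrt d+2K\sqrt d\ln K$. Thus $W\leq M_0$. Iterating \eqref{bel} and using $|w_n|\leq M_0$, we get \eqref{ver1} and \eqref{ver2}.

Finally, by (A3) a kernel $P_i^{\bar a}$ maps a bounded nonnegative function to one whose supremum is at most $K$ times its infimum. Each further such kernel does not decrease the infimum and multiplies the span by at most $1-1/K$. This proves the last claim.
\end{proof}

Deterministic bounds on conditional values of $\cE_\gamma$ remain valid when we condition on less information. We use this without further comment.

In both proofs below, \emph{epoch} $r\geq0$ consists of the times $2^r-1\leq i<2^{r+1}-1$, and
\[
\Gamma_r=2\cdot4^{\kappa(r+1)}.
\]
Epoch $r$ will be declared \emph{bad} with probability at most $2^{r+1}e^{-\Gamma_r}$. Given $n$, call an epoch \emph{early} if $2^{r+1}\leq\sqrt n$. The early epochs contain fewer than $\sqrt n$ steps, and
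\begin{equation}\label{bad}
\PP(\text{some epoch which is not early is bad})\leq e^{-n^\kappa}\sum_{r\geq0}2^{r+1}e^{-\Gamma_r/2}\leq e^{-n^\kappa}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main1}]
Put $b_0=M+2M_0+\sqrt d$ and $b=b_0+1$. Cut epoch $r$ into blocks of length $l=\lceil2^{r/5}\rceil$, the last one possibly shorter. In this epoch use \eqref{cat} with $L=\sqrt d\,l+b+16$. Each block begins with a pause of $j_0\leq C(r+1)$ steps, where $K(1-1/K)^{j_0-1}\leq1/R$. The rest of the block is its active part. If the block has at most $j_0$ steps, the pause fills it and the active part is empty.

Let $\eta_j$ be the increment of $T$ over the active part of block $j$, with coordinates rounded down to integers. Fix one of the finitely many values of $(\eta_1,\ldots,\eta_{j-1})$, and let $\nu$ be the conditional law of $\eta_j$. Let $\mu^{v,\gamma}$ be the law of the reward in the active part when the block starts at $\bar x$ and $u^{v,\gamma}$ is used after the pause. By \eqref{bench} and \eqref{ver2}, the value $\cE_\gamma(\langle v,\cdot\rangle)$ under $\mu^{v,\gamma}$ is at least its value under $\nu$ minus $b_0$.

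For $p=\gamma v$ with $\gamma>0$ this says that
\[
h_{\mu^{v,\gamma}}(p)\geq h_\nu(p)-b_0|p|,\qquad h_{\mu^{-v,-\gamma}}(p)\leq h_\nu(p)+b_0|p|.
\]
So some mixture of these two laws satisfies the inequality in (i) of Theorem \ref{tech1} with $b_0$ at $p$, and with $b$ in a neighbourhood of $p$. Countably many such neighbourhoods cover $\{|p|>L^{-2}\}$.

For $\gamma=0$ the same comparison, taken over all $v$, shows that $\bar\nu$ is within $b_0$ of the closed convex hull of the means of the laws $\mu^{v,0}$. So a finite mixture of these laws satisfies (ii). We obtain a Borel family $(\mu_p)$ with countably many values which satisfies (i) and (ii). Each $\mu_p$ corresponds to a lottery over finitely many controls $u^{v,\gamma}$.

We now construct the strategy together with a copy of $(\eta_j)$. At the beginning of each epoch draw an independent lag $Z$ with density $\pi$. Suppose that before block $j$ the current lag $Z$ has density $\pi$ and is independent of the values $\eta_1,\ldots,\eta_{j-1}$ produced so far. Condition on these values. Draw $p=\nabla\varphi(Z)+\zeta$, pause, and then use the lottery corresponding to $\mu_p$.

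Let $\xi_j$ be the reward in the active part. By Lemma \ref{unif} its conditional law lies between $e^{-1/R}\mu_p$ and $e^{1/R}\mu_p$, whatever the state at the beginning of the block. Theorem \ref{tech1} produces $\eta_j$ and a new lag $Z'$ with conditional law $\pi\otimes\nu$ and
\begin{equation}\label{tele}
|\xi_j-\eta_j-(Z'-Z)|\leq C.
\end{equation}
Thus the induction continues, and the sequence $(\eta_j)$ has the right law. We complete the coupling by drawing $T$ from its conditional law given $(\eta_j)$.

Since $\E e^{\varphi(Z)/2}$ depends only on $d$, we have $\PP(|Z|>Rt)\leq C\exp(-e^t/4)$. This is at most $e^{-\Gamma_r}$ for some $t=t_r\leq C(r+1)$. Declare epoch $r$ bad if one of its at most $2^{r+1}$ lags exceeds $Rt_r$ in norm. In an epoch which is not bad, summing \eqref{tele} shows that $S-T$ moves from its initial value by at most
\[
2Rt_r+C(j_0+1)(2^r/l+1)+Cl\leq C2^{4r/5}(r+1).
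\]
The early epochs contribute at most $\sqrt{dn}$. Summing over epochs and using \eqref{bad}, we get \eqref{rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Step 1. Reduction to Theorem \ref{tech2}.} Put $M_1=\lceil M+2M_0+2\rceil$. Cut epoch $r$ into blocks of length $l=\lceil(2^r/(r+1))^{1/3}\rceil$, the last one possibly shorter. In this epoch take $L=l+M_1+4$ and $\Gamma=\Gamma_r$.

Let block $j$ have length $l_j$. Let $\xi_j^0$ be its reward rounded down, and $\eta_j^0$ the increment of $T$ rounded up. Let $k^0(\gamma)$ be the maximum of $\cE_\gamma(\eta_j^0|\eta_1^0,\ldots,\eta_{j-1}^0)$ over the finitely many pasts. This function is continuous and nondecreasing, with values in $[0,l_j]$. By Hoeffding's lemma it varies by less than $1$ on $[-L^{-2},L^{-2}]$. By \eqref{bench} and \eqref{ver2},
\begin{equation}\label{cmp}
\cE_\gamma(\xi_j^0)\geq k^0(\gamma)-M_1\qquad\text{under }u^{1,\gamma},\text{ from every state}.
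\end{equation}
Define $k_j(\gamma)=k^0(\gamma)+1$ for $L^{-2}<|\gamma|<\Gamma$, and $k_j(\gamma)=k^0(L^{-2})+1$ for $|\gamma|\leq L^{-2}$.

As actions take the controls $u^{1,\gamma'}$ with $\gamma'$ in a finite grid in $[-\Gamma,\Gamma]$. Choose the grid so that each $\gamma\in[-\Gamma,\Gamma]$ has a grid point $\gamma'\leq\gamma$ with $k^0(\gamma)\leq k^0(\gamma')+1$. Put $\xi_j=\xi_j^0+M_1+4$ and $\eta_j=\eta_j^0$. Then \eqref{margin} and admissibility hold for $|\gamma|<\Gamma$. For $|\gamma|\geq\Gamma$ we distinguish two cases.

Under (P$_\kappa$), put $k_j=k^0(-\Gamma)+1$ on $[-\infty,-\Gamma]$ and $k_j=k^0(\infty)+1$ on $[\Gamma,\infty]$. Admissibility is clear. Under a Markov control every possible value of $\xi_j^0$ has probability at least $e^{-\Gamma}$, so
\[
\cE_{-\infty}(\xi_j^0)\geq\cE_{-\Gamma}(\xi_j^0)-1,\qquad\cE_\Gamma(\xi_j^0)\geq\cE_\infty(\xi_j^0)-1 .
\]
By \eqref{cmp}, the control $u^{1,-\Gamma}$ gives \eqref{margin} for $\gamma\leq-\Gamma$. One additional action $u^{1,\gamma'}$, with $k^0(\gamma')\geq k^0(\infty)-1$, gives it for $\gamma\geq\Gamma$. In this case no epoch is bad.

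In general, put $k_j=1$ on $[-\infty,-\Gamma]$ and $k_j=l_j+1$ on $[\Gamma,\infty]$. With probability $e^{-\Gamma}$ replace $\xi_j$ by $l_j+M_1+4$, and with probability $e^{-\Gamma}$ replace $\eta_j$ by $0$, using independent coins. These changes only increase $\xi_j$ and decrease $\eta_j$. Now $\cE_{-\Gamma}(\eta_j|\eta_1,\ldots,\eta_{j-1})\leq1$ and $\cE_\Gamma(\xi_j)\geq l_j+2$, while always $\xi_j\geq2$ and $\eta_j\leq l_j$. So \eqref{margin} and admissibility hold for all $\gamma$. An epoch is bad if a replacement occurs in it.

\emph{Step 2. The coupling.} Let $D_r$ be the constant of Theorem \ref{tech2} for epoch $r$. Let $\hat S_j$ be $\sum_{i\leq j}\xi_i$ plus the sum of the $D_r$ up to the epoch of block $j$, and let $\hat T_j=\sum_{i\leq j}\eta_i$. If $J$ is the last block of an epoch and $F$ is increasing, then some strategy satisfies
\begin{equation}\label{dual}
\E F(\hat S_1,\ldots,\hat S_J)\geq\E F(\hat T_1,\ldots,\hat T_J).
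\end{equation}
Indeed, the supremum of the expected value of $F$ over admissible continuations in the last epoch is an increasing function of the earlier path. By Theorem \ref{tech2} the controller can secure this value at his own earlier path, from every state. So \eqref{dual} follows by induction on the number of epochs.

The set $\cM$ of laws of $(\hat S_j)$ under randomized strategies is convex, and it is compact for convergence of finite dimensional distributions. To see this, let $\PP_0$ correspond to uniformly random actions. Strategies are described by their densities $f_j$ with respect to $\PP_0$ up to the $j$th action. These are exactly the nonnegative adapted sequences with $f_0=1$ and $\E_0[f_j|\text{history before the $j$th action}]=f_{j-1}$. Each $f_j$ is bounded by a constant, because the action sets are finite. So these sequences form a convex weakly compact set in a product of $L^2$ spaces, on which the finite dimensional distributions are linear and continuous.

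Let $\mathcal W$ be the finite set of possible values of the two vectors in \eqref{dual}. The laws on $\mathcal W$ which can be coupled above $(\hat T_1,\ldots,\hat T_J)$ form a convex compact set $\mathcal D$. Suppose that no law in $\cM$ has its marginal in $\mathcal D$. By separation there is $g:\mathcal W\to\R$ with
\[
\max_{\cM}\E g(\hat S_1,\ldots,\hat S_J)<\min_{\mu\in\mathcal D}\int g\,d\mu=\E F(\hat T_1,\ldots,\hat T_J).
\]
Here $F(t)=\min\{g(s):s\in\mathcal W,\ s\geq t\}$, and $F(t)=\max g$ if there is no such $s$. This $F$ is increasing and $F\leq g$ on $\mathcal W$, which contradicts \eqref{dual}.

Hence for each $J$ there are a strategy and a coupling with $\hat S_j\geq\hat T_j$ for $j\leq J$. A diagonal subsequence and compactness of $\cM$ give one strategy and one coupling for all $j$. We extend the coupling to the complete trajectories and the coins by conditional laws.

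\emph{Step 3. The error.} The constant $D_r$, the length $l$ and the number of blocks in epoch $r$ are all at most $C2^{2r/3}(r+1)^{1/3}$. Replacements in early epochs change $\hat S-\hat T$ by at most $2\sqrt n$. Summing over epochs and using \eqref{bad}, we get \eqref{dom}. Under (P$_\kappa$) there is no exceptional event.
\end{proof}

\section{Lower bound for the error}

In the example below each risk factor has its own best action, and a change of action costs a fee.

\begin{proof}[Proof of Theorem \ref{main3}]
We use rewards in $[-2,3]$ and prove the claim with $n^{2/3}/10$. The map $c\mapsto(c+2)/5$ then gives the theorem.

Let $t_0=0$ and $t_k=2^{2^k}$ for $k\geq1$, and put $G_i=t_k^2$ for $t_{k-1}\leq i<t_k$. Then $16\leq G_i\leq(i+2)^4$ and $\sum_i1/G_i<\infty$. Take $U=[1,2]$ and $E=\{*\}\cup(U\times\{-1,1\})$. From any state, action $a$ at time $i$ leads to $(a,o)$ with probability $e^{-G_i(3-ao)}$ for $o=\pm1$, and otherwise to $*$. The rewards are
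\[
c_i(*,a)=3,\qquad c_i((a',o),a)=o-\min\{1,G_i|a-a'|\}.
\]
The last term is the fee. Conditions (A1)--(A3) and (P$_7$) hold. Put $O_i=3$ if $X_{i+1}=*$, and $O_i=o$ if $X_{i+1}=(a,o)$.

Let $T_n=\sum_{i<n}Y_i$ with independent $Y_i$. The variable $Y_i$ equals $1,0,-1$ with probabilities $e^{-2G_i},e^{-3G_i},e^{-5G_i}$, and otherwise equals $3$.

\emph{Step 1. $T$ is a benchmark.} Fix $\gamma$ and let $a_i$ be the point of $[1,2]$ nearest to $-\gamma/G_i$. If $\gamma\geq-G_i/8$, both $\cE_\gamma(O_i)$ and $\cE_\gamma(Y_i)$ lie in $[3-24/G_i,3]$. If $\gamma=-pG_i$ with $p>1/8$, both $\E e^{\gamma O_i}$ and $\E e^{\gamma Y_i}$ lie between $1/2$ and $4$ times
\[
\exp\big(G_i\max\{-3p,\,-3+|p-a_i|\}\big).
\]
So in all cases $|\cE_\gamma(O_i)-\cE_\gamma(Y_i)|\leq C/G_i$.

The sequence $(a_i)$ is monotone and takes at most three values, so its total fee is at most $3$. Under it the $O_i$ are independent. Hence $|\cE_\gamma(S_n-S_m)-\cE_\gamma(T_n-T_m)|\leq C$. Since $\cE_\gamma(-Y)=-\cE_{-\gamma}(Y)$, inequality \eqref{ver1} gives \eqref{bench} for $v=\pm1$.

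\emph{Step 2. A deterministic game.} Let $n=t_k$ be large, $m=\sqrt n$, $G=n^2$ and $N=n-1-m$. In the rest of the proof, sums over $i$ run over $m\leq i\leq n-2$, and $\Phi$ is the total fee at times $m+1,\ldots,n-2$. We show that signs $o_i=o_i(a_m,\ldots,a_i)$ can be chosen so that, when $O_i=o_i$, every sequence of actions satisfies
\begin{equation}\label{regret}
\max_{p\in\{1,2\}}\sum_i(a_i-p)o_i+\Phi\geq n^{2/3}/4-1 .
\end{equation}
Put $x_i=a_i-3/2$ and $w=\lceil n^{2/3}\rceil$, and let $W$ be the running sum of the signs. The maximum in \eqref{regret} is the final value of $\sum x_io_i+|W|/2$.

Divide time into runs. A new run begins when the action differs by more than $1/n$ from the first action of the current run. The fee $\Phi$ is at least the number of runs minus one. At the first time $i$ of a run choose $o$ with $o(x_i+W/(2w))\geq0$, and keep this sign during the run. Once $|W|=w$, use the sign of $W$ until the end.

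Until then, a run of length $l$ increases $\sum x_io_i+W^2/(4w)$ by at least $l^2/(4w)-l/n$. If $|W|$ reaches $w$, then at that moment $\sum x_io_i+|W|/2\geq w/4-1$. This quantity does not decrease afterwards, since $|x_i|\leq1/2$. If $|W|$ never reaches $w$, then $|W|/2\geq W^2/(4w)$, and the left side of \eqref{regret} is at least
\[
\sum_{\text{runs}}\Big(\frac{l^2}{4w}+1\Big)-2\geq\frac N{\sqrt w}-2 .
\]
This proves \eqref{regret} for large $n$.

\emph{Step 3. Conclusion.} Fix a strategy. Let $Q$ be the law obtained by running it with the outcomes $O_i$, $m\leq i\leq n-2$, forced to equal $o_i$. The true law dominates $Q$ multiplied by the density $\exp(-3GN+G\sum a_io_i)$. So \eqref{regret} gives
\[
\sum_{p=1,2}\E\exp\Big(-pG\Big(\sum_iO_i-\Phi\Big)\Big)\geq\exp\big(-3GN+G(n^{2/3}/4-1)\big).
\]
Hence for some $p\in\{1,2\}$ and $\gamma=-pG$,
\[
\cE_\gamma\Big(\sum_iO_i-\Phi\Big)\leq3N/p-n^{2/3}/8+1 .
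\]
For both values of $p$ we have $\E e^{-pGY_i}\leq4e^{-3G}$, so $\cE_\gamma(\sum Y_i)\geq3N/p-1$. Moreover $S_n\leq\sum O_i-\Phi+3(m+1)$ and $T_n\geq\sum Y_i-(m+1)$. Thus $\cE_\gamma(S_n)\leq\cE_\gamma(T_n)-n^{2/3}/9$ for large $n$.

In any coupling let $q=\PP(T_n-S_n>n^{2/3}/10)$. Since $S_n\geq-2n$,
\[
e^{|\gamma|n^{2/3}/9}\,\E e^{\gamma T_n}\leq\E e^{\gamma S_n}\leq e^{|\gamma|n^{2/3}/10}\,\E e^{\gamma T_n}+qe^{2|\gamma|n}.
\]
As $\E e^{\gamma T_n}\geq e^{-3|\gamma|n}$ and $|\gamma|\leq2n^2$, we get $q\geq e^{-10n^3}$.
\end{proof}

\section{Comparison with respect to other functionals}

The strategies constructed above do not depend on a criterion or on a horizon. With a sublinear compensation, they are as good as the benchmark for many criteria at once.

\begin{corollary}\label{util}
Assume (A1)--(A3), let $T$ be a benchmark, and take the strategy of Theorem \ref{main1} with $\kappa=2$. Let $\cU\in C^2(\R)$ have $\cU'>0$ and bounded $\cU''/\cU'$. Let the functions $F_n$ satisfy $|F_n(s)-F_n(t)|\leq\max_{k\leq n}|s_k-t_k|$. Then for all large $n$
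\[
\E\,\cU\big(F_n(S_1,\ldots,S_n)+Cn^{4/5}\ln n+1\big)\geq\E\,\cU\big(F_n(T_1,\ldots,T_n)\big).
\]
If $d=1$ and (P$_\kappa$) holds for some $\kappa$, the strategy of Theorem \ref{main2} satisfies
\[
\E F(S_1+\varepsilon_n,\ldots,S_n+\varepsilon_n)\geq\E F(T_1,\ldots,T_n),\qquad\varepsilon_n=Cn^{2/3}(\ln n)^{1/3},
\]
for every $n\geq2$ and every increasing Borel function $F$.
\end{corollary}

\begin{proof}
Both arguments of $\cU$ lie in an interval $I$ of length $O(n)$. Outside the event in \eqref{rep}, the difference of the two utilities is at least $\min_I\cU'$. On that event it is at least $-e^{O(n)}\min_I\cU'$. The event has probability at most $e^{-n^2}$, which proves the first claim. The second follows directly from Theorem \ref{main2}.
\end{proof}

\begin{corollary}\label{inv}
Consider two models satisfying (A1)--(A3), with rewards in $[0,1]^d$ and constants $\lambda_n$ and $\lambda_n'$. If $\Lambda'_{m,n}-\Lambda_{m,n}$ is bounded above uniformly in $m,n,v,\gamma$, then every reward path of the second model can be reproduced in the first in the sense of \eqref{rep}. Conversely, if this is possible with $\kappa=2$, then for all $v$ and $\gamma$
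\[
\Lambda'_{0,n}(v,\gamma)\leq\Lambda_{0,n}(v,\gamma)+O(n^{4/5}\ln n).
\]
In particular, two homogeneous models reproduce each other's reward paths if and only if $\lambda(v,\gamma)=\lambda'(v,\gamma)$ for all $v$ and $\gamma$.
\end{corollary}

\begin{proof}
By \eqref{ver1} the reward paths of the second model are benchmarks for the first, so Theorem \ref{main1} applies. For the converse let $T$ be the reward path of the optimal control for $(v,\gamma)$ in the second model. Repeat the proof of Corollary \ref{util} with $F_n(s)=\langle v,s_n\rangle$ and $\cU(t)=e^{\gamma t}/\gamma$, or $\cU(t)=t$ if $\gamma=0$. Then use \eqref{ver1} and \eqref{ver2}. In a homogeneous model $\lambda_n$ does not depend on $n$, by uniqueness of the solution to \eqref{bel}.
\end{proof}

\begin{remark}
For $\kappa>3$ the best exponent is $2/3$ in Theorem \ref{main2}, and lies between $2/3$ and $4/5$ in Theorem \ref{main1}. We do not determine the latter exponent, nor whether the logarithms are needed. The example of Section 4 uses risk factors which grow with the horizon, and it gives no lower bound for $\kappa\leq3$.
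\end{remark}

\end{document}
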